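\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{dfn}{Definition}

\newcommand{\CM}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Os}{\mathcal{O}_*}
\newcommand{\ve}{\varepsilon}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\Av}[1]{\left\langle #1\right\rangle}
\newcommand{\dW}{d_{\rm W}}
\newcommand{\dTV}{d_{\rm TV}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\He}{He}

\begin{document}

\title{Sharp rates of Gaussian approximation for the spectral moments\\ of the uni-modular ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the joint fluctuations of the traces of the Chebyshev polynomials of degrees $3,\dots,k$ for a large $N\times N$ Hermitian matrix with zero diagonal and independent, uniformly distributed phases above it. For fixed $k$, Joyner, Smilansky and Weidenm\"uller bounded the Wasserstein distance to the Gaussian limit by $O(N^{-1/2})$. We determine the true order in both $k$ and $N$. The Wasserstein distance is of order $k^{7/2}/N$ as long as $k$ is at most a small multiple of $N^{1/3}$, and the total variation distance is of order $\min(1,k^3/N)$ for every $k\ge3$. For $1\ll k\ll N^{1/3}$ we obtain the first correction to the Gaussian law and the exact constant in total variation. For $k\gg N^{1/3}$ the total variation distance tends to one. The proofs combine a count of open non-backtracking walks with a Brownian motion approach.
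\end{abstract}

\section{Introduction}

The uni-modular ensemble (UME) consists of the $N\times N$ Hermitian matrices $\CM$ with elements
\begin{equation}
M_{\mu\mu}=0,\qquad M_{\mu\nu}=\overline{M_{\nu\mu}}=\exp\{\rmi\phi_{\mu\nu}\}\quad(\mu<\nu),
\end{equation}
where the phases are independent and uniform on $[0,2\pi)$. It is a Wigner ensemble without unitary invariance. Put $\W=\CM/(2\sqrt{N-2})$, denote averages by angular brackets, and let
\begin{equation}
F_n=\Tr T_n(\W)-\Av{\Tr T_n(\W)},\qquad F=(F_3,\dots,F_k),
\end{equation}
with $T_n$ the Chebyshev polynomials of the first kind. The variables $F_1$ and $F_2$ vanish identically. For fixed $k$ and $N\to\infty$, the vector $F$ converges in law to $Z=(Z_3,\dots,Z_k)$, whose components are independent centred Gaussians with $\Av{Z_n^2}=n/4$. Joyner, Smilansky and Weidenm\"uller \cite[Theorem 3]{JSW} gave the rate $\dW(F,Z)=O(N^{-1/2})$ in the Wasserstein distance, with an unspecified dependence on $k$.

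This leaves open what the true rate is, and how many traces can be replaced simultaneously by independent Gaussians. We answer both questions. For large $N$ and $k\geq3$, Theorem~\ref{main} below gives
\begin{equation}\label{summary}
\dW(F,Z)\asymp\frac{k^{7/2}}{N}\quad(k^3\le\ve_0N),\qquad\quad
\dTV(F,Z)\asymp\min\Big(1,\frac{k^3}{N}\Big)\quad(\text{all }k).
\end{equation}
Here $\ve_0>0$ is an absolute constant, and $\asymp$ denotes upper and lower bounds with absolute constants. In particular $\dW\to0$ if and only if $k=o(N^{2/7})$, and $\dTV\to0$ if and only if $k=o(N^{1/3})$. We also find the leading constant of $\dTV$ for $1\ll k\ll N^{1/3}$, and show that $\dTV\to1$ for $k\gg N^{1/3}$.

The rest of this section reviews earlier work and fixes the notation. In Section~\ref{graph} we count non-backtracking walks with prescribed end points and deduce moment estimates that are uniform in the degree. In Section~\ref{BM} we state the main theorems and prove them by analysing the drift and diffusion of the traces under Brownian motion of the phases.

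\subsection{Rates of convergence in random-matrix theory}

The independence of the Chebyshev traces in the limit was found by Johansson \cite{Joh} for invariant ensembles. For the Gaussian unitary ensemble and fixed $k$, Wasserstein bounds of order $1/N$ were proved by Lambert, Ledoux and Webb \cite{LLW} and by Grzybowski and Meckes \cite{GM}. The first of these papers also treats smooth test functions and $\beta$-ensembles, for which Angst, Herry, Malicet and Poly \cite{AHMP} later obtained sharp rates in total variation.

For Wigner matrices, Chatterjee \cite{Cha} derived total variation bounds for a single linear statistic from second order Poincar\'e inequalities. Bao and He \cite{BH} obtained the rate $N^{-1+\delta}$, for any $\delta>0$, in the Kolmogorov distance. Their result concerns one fixed $C^5$ test function, and this rate holds in particular when the diagonal elements have vanishing third moment. Joyner and Smilansky \cite{JS} adapted the method of \cite{JSW} to matrices with elements $\pm\rmi$, and reached the rate $1/N$ for $C^2$ functions of a fixed number of traces.

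More is known about a growing number of traces on the compact groups. D\"obler and Stolz \cite{DS} gave Wasserstein bounds with explicit dependence on that number, and Johansson and Lambert \cite{JL} gave total variation bounds for the unitary group. We know of no earlier two-sided estimate of the form (\ref{summary}) for a Wigner ensemble, the Gaussian ones included.

Our proofs build on several existing ideas. The Brownian motion of the phases comes from \cite{JSW}, and its use in Stein's method goes back to Meckes \cite{Mec}. The reduction of paired non-backtracking walks to diagrams is due to Feldheim and Sodin \cite{FS}, and Erd\H{o}s and Knowles \cite{EK} used a related reduction for open walks. To reach total variation we invert the diffusion matrix, as in Malliavin calculus (see e.g.\ \cite{NPo}). Lower bounds were obtained from a one-term expansion of Stein's equation by Nourdin and Peccati \cite{NPe}. The main work here is to control, up to degrees of order $N^{1/3}$ and without logarithmic losses in the result, the terms caused by the lack of unitary invariance.

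\subsection{Chebyshev moments of the UME}

Throughout we write
\[
q=N-2,\qquad H=2\W=\CM/\sqrt q,\qquad \ve=k^3/N,\qquad P_n=2F_n,\qquad X_n=P_n/\sqrt n,
\]
and $Y^\circ=Y-\Av{Y}$. The vector $X=(X_3,\dots,X_k)$ is to be compared with a standard Gaussian vector $G=(G_3,\dots,G_k)$. For a vector, matrix or tensor, $|\cdot|$ is the Euclidean (Hilbert--Schmidt) norm. The letters $c,C$ denote positive absolute constants.

Let $U_n=U_n(\W)$ be the Chebyshev polynomial of the second kind evaluated at $\W$. We denote its elements by $U_n(x,y)$ and its trace by $u_n$. Then $\sum_nU_nz^n=(1-zH+z^2)^{-1}$ and $2T_n(\W)=U_n-U_{n-2}$. In particular $U_1=H$, and $u_0=N$, $u_1=0$, $u_2=N/q$ are not random. Hence
\begin{equation}\label{ulin}
u_j^\circ=\sum_{3\le l\le j,\ l\equiv j\ (2)}P_l=\alpha_j\cdot(X_3,X_4,\dots),\qquad|\alpha_j|\le j,
\end{equation}
for deterministic vectors $\alpha_j$. We shall use the product formula
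\begin{equation}\label{prod}
U_aU_b=\sum_{j\in I(a,b)}U_j,\qquad I(a,b)=\{|a-b|,|a-b|+2,\dots,a+b\},
\end{equation}
which has $\min(a,b)+1$ terms. If $\partial$ is any first order derivative in the phases, the generating function and the relation $T_n'=nU_{n-1}$ give
\begin{equation}\label{deriv}
\partial U_a=\sum_{i+j=a-1}U_i(\partial H)U_j,\qquad\partial P_n=n\Tr[U_{n-1}\partial H].
\end{equation}

Finally, $Y=\Os(\delta)$ means that for every $p\ge1$ there are $C_p,\ve_p>0$, depending on $p$ alone, such that $\Av{|Y|^p}^{1/p}\le C_p\delta$ whenever $\ve\le\ve_p$. By the inequalities of Minkowski and H\"older, such bounds may be summed and multiplied, and $Y_i=\Os(\delta_i)$ for all $i$ implies $|Y|=\Os(|\delta|)$. Only finitely many values of $p$ enter the proofs of the theorems, so the final constants are absolute.

\section{Graph-theoretical approach}\label{graph}

\subsection{Background and definitions}

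A walk $(v_0,\dots,v_n)$ on the complete graph with $N$ vertices is \emph{non-backtracking} if $v_{j+2}\ne v_j$ for all $j$. Let $B_n(x,y)$ be the sum of $H_{v_0v_1}\cdots H_{v_{n-1}v_n}$ over such walks from $x$ to $y$. Since $|M_{\mu\nu}|=1$, we have $B_0=I$, $B_1=H$, $B_2=H^2-(1+q^{-1})I$, and $B_{n+1}=B_nH-B_{n-1}$ for $n\ge2$. It follows that $B_n=U_n-q^{-1}U_{n-2}$, with $U_{-1}=U_{-2}=0$ (see \cite[Section II.1]{FS}). Equivalently,
\begin{equation}\label{UB}
U_n=\sum_{0\le j\le n/2}q^{-j}B_{n-2j}.
\end{equation}

We picture a factor $U_n(x,y)$ or $B_n(x,y)$ as a \emph{strand} of length $n$ from $x$ to $y$. Complex conjugation reverses a strand. Consider $r$ strands, the $i$th running from $x_i$ to $y_i$ and having length $1\le n_i\le\kappa$. A permutation $\sigma$ of the strands is \emph{admissible} if $y_i=x_{\sigma(i)}$ for all $i$. A cycle of $\sigma$ is \emph{matched} if it consists of two strands of equal length. We give strand $i$ the weight
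\begin{equation}\label{weights}
\omega_i(\sigma)=\begin{cases}
\kappa/N&\text{if }\sigma(i)=i,\\
N^{-1/2}&\text{if $i$ lies in a matched cycle},\\
N^{-2/3}&\text{if $i$ lies in a cycle of length three},\\
\kappa^{1/4}N^{-3/4}&\text{otherwise.}
\end{cases}
\end{equation}
For $\kappa^3\le N$ these satisfy $\kappa/N\le\kappa^{1/4}N^{-3/4}\le N^{-2/3}\le N^{-1/2}$.

\subsection{Expected value of a product of strands}

\begin{proposition}\label{strands}
For each $r\ge1$ there are $C_r,\eta_r>0$ such that, if $\eta:=\kappa^3/N\le\eta_r$ and $1\le n_1,\dots,n_r\le\kappa$, then for all end points
\[
0\le\Av{\prod_{i=1}^rU_{n_i}(x_i,y_i)}\le C_r\sum_{\sigma\ \mathrm{admissible}}\ \prod_{i=1}^r\omega_i(\sigma).
\]
\end{proposition}

\begin{proof}
We first prove the bound with $B$ in place of $U$. Put $n=\sum n_i$. The average equals $q^{-n/2}$ times the number of $r$-tuples of non-backtracking walks, with the given lengths and end points, which together traverse each edge equally often in both directions. Each such tuple admits a pairing $\pi$ of its $n$ steps in which partners traverse the same edge in opposite directions. We fix $\pi$, as a pairing of positions along the strands, and count the tuples compatible with it.

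\emph{Step 1: diagrams.} For a step $a$, let $\rho(a)$ be the step which follows $\pi(a)$ on its strand. This is undefined if $\pi(a)$ is a last step. The steps $a$ and $\rho(a)$ start at the same vertex. As $\rho$ is injective, its orbits are cycles together with $r$ open chains. Each chain begins at the first step of a strand $j$ and ends at the partner of the last step of a strand $i$. Setting $\sigma(i)=j$ defines a permutation, which must be admissible. The vertex attached to a chain is prescribed, so at most $N^{\#\{\text{cycles of }\rho\}}$ tuples are compatible with $\pi$. Since the walks do not backtrack, $\rho$ has no fixed point.

Suppose that $\{a,b\}$ is a cycle of $\rho$ of length two. Then the consecutive steps $\pi(b),a$ are paired, in reverse order, with the consecutive steps $\pi(a),b$, and these four steps are distinct. Merge each couple into a single segment and pair the two segments. This removes one pair and the cycle $\{a,b\}$, and leaves the other orbits and $\sigma$ unchanged.

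Repeating the operation we arrive at a \emph{diagram}. By this we mean a division of the strands into $2e$ segments, with a pairing for which all $v$ cycles of $\rho$ have length at least three. The pairing $\pi$ is recovered from the diagram and the lengths of its $e$ pairs of segments. With $s=e-v$, it contributes at most
\[
q^{-n/2}N^{v+n/2-e}=(N/q)^{n/2}N^{-s}\le C_rN^{-s}.
\]
Join two strands by an edge for each pair of segments which they share, with a loop for each pair lying on a single strand. The sum of $N^{-s}$ over diagrams and lengths factorises over the components of this multigraph, and each component is invariant under $\sigma$. It is therefore enough to treat connected diagrams. We again call their number of strands $r$.

\emph{Step 2: the lengths.} The $e$ lengths satisfy $r$ linear equations, one for each strand. Let $d\ge0$ be $e$ minus the rank of this system. We claim that
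\begin{equation}\label{dim}
e-r\le d\le3s-2r,
\end{equation}
except for the diagram made of two strands with one segment each.

The lower bound is clear. Counting the segments in cycles and chains gives $2e\ge3v+r$, that is $e\le3s-r$. This proves (\ref{dim}) if the rank is $r$. A linear relation between the equations is a vector $(z_i)$ with $z_i+z_j=0$ on each edge of the multigraph. So if the rank is less than $r$, the multigraph is bipartite and the rank is $r-1$. In that case $\rho$ alternates between the two classes, its cycles have even length, and $2e\ge4v+r$. Then $3s-2r-d=2e-3v-r-1\ge0$, unless $v=0$ and $2e=r$. By connectedness this last case is the exceptional diagram. It requires $n_1=n_2$, has $\sigma=(1\,2)$ and contributes $N^{-1}$, which is the weight of a matched cycle.

For any other diagram, some $d$ of the lengths determine the rest. They are positive integers with sum at most $r\kappa$, so there are at most $(r\kappa)^d/d!$ choices. The number of diagrams with $e$ pairs is at most $2^{2e}(2e-1)!!\le8^e\,e!$. Moreover $e\le3s$, and $e!/d!\le(3s)^r$ by (\ref{dim}). Thus the non-exceptional connected diagrams with a given $s$ contribute at most
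\begin{equation}\label{fixeds}
C_r^{\,s}\,\kappa^{3s-2r}N^{-s}=C_r^{\,s}\,(\kappa/N)^r\,\eta^{s-r}.
\end{equation}
For small $\eta_r$, the sum over $s$ is at most twice its first term.

\emph{Step 3: the smallest $s$.} If $r\le2$ then (\ref{dim}) gives $3s\ge2r$, hence $s\ge r$. For $r\ge3$ we use Euler's inequality for maps: if permutations $\alpha,\beta$ act transitively on $2e$ points, then $\alpha$, $\beta$ and $\alpha\beta$ have at most $2e+2$ cycles in total. Let $\alpha$ shift the segments cyclically along each strand, and let $\beta$ be the pairing. The three numbers of cycles are $r$, $e$ and $v+\#\sigma$, where $\#\sigma$ is the number of cycles of $\sigma$. Hence $s\ge r-2+\#\sigma$.

It follows that $s\ge r$, with total contribution at most $C_r(\kappa/N)^r$, unless $\sigma$ is a single cycle of length $r\ge3$. In that case $s\ge r-1$, and the contribution is at most $C_r(\kappa/N)^r\eta^{-1}$. Since
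\[
(\kappa/N)\,\eta^{-1/3}=N^{-2/3},\qquad(\kappa/N)\,\eta^{-1/4}=\kappa^{1/4}N^{-3/4},
\]
both bounds are at most $C_r\prod_i\omega_i(\sigma)$. This proves the assertion for $B$.

\emph{Step 4: from $B$ to $U$.} Insert (\ref{UB}) for each strand. Shortening a strand by $2j\geq2$ costs a factor $q^{-j}\le C2^{-j}/N$, which is summable in $j$. A strand shortened to length zero forces $x_i=y_i$, and we add it to $\sigma$ as a fixed point. A cycle which is matched only after shortening carries an extra factor $1/N$, and $N^{-2}\le(\kappa/N)^2$. No other weight increases under shortening, so the bound persists.
\end{proof}

\subsection{Moment estimates}

The lack of unitary invariance will appear through the Hermitian matrices $K_b$ with elements
\[
K_b(\mu,\nu)=M_{\mu\nu}^2U_b(\nu,\mu)\quad(\mu\ne\nu),\qquad K_b(\mu,\mu)=U_b(\mu,\mu),
\]
and through the real quantities
\begin{equation}\label{Sdef}
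S_{ab}=\Tr[U_aK_b]=\sum_\mu U_a(\mu,\mu)U_b(\mu,\mu)+\sum_{\mu\ne\nu}M_{\mu\nu}^2U_a(\nu,\mu)U_b(\nu,\mu).
\end{equation}
Note that $S_{ab}=S_{ba}$, $K_0=I$ and $K_1=H$. Part (b) of the next lemma is contained in \cite[Theorem I.5.3]{FS}.

\begin{lemma}\label{moments}
For degrees $a,b\le4k$ we have
\begin{itemize}
\item[(a)] $U_a(x,y)=\Os(N^{-1/2})$ for $a\ge1$ and all $x,y$;
\item[(b)] $u_a=\Os(a)$ for $a\ge1$;
\item[(c)] $S_{ab}=\Os(a+b)$ for $a\ge0$, $b\ge2$;
\item[(d)] $|U_aK_b|=\Os(N^{1/2})$ for $a\ge0$, $b\ge2$.
\end{itemize}
\end{lemma}

\begin{proof}
We expand an even moment, of order $p$, and apply Proposition~\ref{strands} with $\kappa$ the largest degree present. Part (a) holds because every weight is at most $N^{-1/2}$. In (b), each cycle of $\sigma$ leaves one free summation index. Including the resulting factor $N$, a fixed point contributes $a$ and any longer cycle contributes at most $1$.

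(c) We have $S_{0b}=u_b$ and $S_{1b}=u_{b-1}+u_{b+1}$, so we may assume $a\ge2$. The diagonal sum in (\ref{Sdef}) is $\Os(1)$ by (a). The other sum is real and equals
\[
q\sum_{\mu\ne\nu}U_1(\mu,\nu)^2\,U_a(\nu,\mu)\,U_b(\nu,\mu).
\]
Its $p$th power consists of $p$ blocks, each with a factor $q$, two indices and four strands. Fix $\sigma$ and the pattern of coincidences among the $2p$ indices. Call an index \emph{isolated} if it differs from all the others. We bound the number of index values by assigning a factor $N$ to each isolated index and $N^{1/2}$ to each remaining one.

A block with no isolated index contributes at most $q\cdot N\cdot N^{-2}\le1$. If a block has an isolated index, then $\sigma$ maps the two strands which end there onto the two which start there. Each strand of the block therefore lies in a cycle containing two consecutive strands that have different lengths and run in opposite directions between the same two vertices. Such a cycle is not matched. Nor does it have length three, since the third strand would have equal end points. So the block contributes at most $q\cdot N^2\cdot(\kappa^{1/4}N^{-3/4})^4\le\kappa$. The moment is thus at most $C_p\kappa^p$.

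(d) For $a=0$ use $|K_b|=|U_b|$ and (a). Let $a\ge1$. The diagonal elements of $U_aK_b$ are $\Os(1)$ by (a), so it suffices to show that the others are $\Os(N^{-1/2})$. For $x\ne y$,
\[
(U_aK_b)(x,y)=q\sum_{z\ne x,y}U_a(x,z)\,U_1(z,y)^2\,U_b(y,z)+\Os(N^{-1}).
\]
We argue as in (c), now with one index per block and with half of the blocks reversed. A block whose index is not isolated contributes at most $q\cdot N^{1/2}\cdot N^{-2}\le N^{-1/2}$. If $z$ is isolated, a matched cycle through $z$ would need two opposite strands of equal length within the block. There are none, because $x\ne y$ and $b\ge2$. Such a block therefore contributes at most $q\cdot N\cdot N^{-8/3}\le N^{-1/2}$.
\end{proof}

\section{Brownian motion approach}\label{BM}

\begin{dfn}
For random vectors $Y,Y'$ of the same dimension, $\dW(Y,Y')$ is the supremum of $|\Av{h(Y)}-\Av{h(Y')}|$ over functions $h$ which are $1$-Lipschitz in the Euclidean norm. The distance $\dTV(Y,Y')$ is half of the same supremum taken over measurable $h$ with $|h|\le1$.
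\end{dfn}

Both $\dW(F,Z)$ and $\dTV(F,Z)=\dTV(X,G)$ are non-decreasing in $k$.

As in \cite{JSW}, let the phases perform independent Brownian motions, with generator $L=\sum_{\mu<\nu}\partial^2/\partial\phi_{\mu\nu}^2$. The induced drift of $X_n$ is $LX_n$, and the diffusion coefficients are $2\nabla X_n\cdot\nabla X_m$. We introduce the vector fields
\[
V_n=n^{-1}\nabla P_n,\qquad D_n=n^{-1}\nabla X_n=V_n/\sqrt n
\]
on the torus of phases, and let them act on functions by differentiation. The deviation from an Ornstein--Uhlenbeck process is measured by the vector $R$ and the matrix $\Theta$ in
\begin{equation}\label{RTheta}
\dv D_n=n^{-1}LX_n=-X_n+R_n,\qquad D_nX_m=\delta_{nm}+\Theta_{nm}\qquad(3\le n,m\le k).
\end{equation}
Integration by parts on the torus gives, for smooth $g$,
\begin{equation}\label{ibp}
\Av{X_ng(X)-\partial_ng(X)}=\Big\langle R_ng(X)+\sum_m\Theta_{nm}\partial_mg(X)\Big\rangle.
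\end{equation}
For total variation we also need the tensor $D\Theta=(D_l\Theta_{nm})$ and the \emph{remainder}
\begin{equation}\label{zeta}
\zeta_n=R_n+\sum_{m=3}^k\big(\Theta_{nm}X_m-D_m\Theta_{nm}\big).
\end{equation}

Let $\A=\Delta-x\cdot\nabla$, and let $h$ be smooth with bounded derivatives. Stein's equation $\A f=h-\Av{h(G)}$ is solved by
\[
f=-\int_0^\infty\big(h_t-\Av{h(G)}\big)\,dt,\qquad h_t(x)=\Av{h\big(\rme^{-t}x+\sqrt{1-\rme^{-2t}}\,G\big)}.
\]
Part (a) of the following lemma is a form of the theorem of Meckes \cite{Mec}; see also \cite{LLW,GM}.

\begin{lemma}\label{stein}
(a) $\dW(X,G)\le\Av{|R|+|\Theta|}$.

(b) If $h$ is smooth and compactly supported with $|h|\le1$, then $|\nabla f|\le\pi/2$ and
\[
\big|\Av{h(X)}-\Av{h(G)}+\Av{\zeta\cdot\nabla f(X)}\big|\le C\Av{|\Theta|\big(|\Theta|+|\zeta|+|D\Theta|\big)}.
\]
\end{lemma}

\begin{proof}
Gaussian integration by parts and Bessel's inequality give
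\[
|\nabla h_t|\le\frac{\rme^{-t}}{\sqrt{1-\rme^{-2t}}}\sup|h|,\qquad|\nabla^2h_t|\le\frac{\rme^{-2t}}{\sqrt{1-\rme^{-2t}}}\sup|\nabla h|.
\]
Also $|\nabla h_t|\le\rme^{-t}\sup|\nabla h|$. Integrating in $t$, we find $|\nabla f|\le\frac\pi2\sup|h|$, and that $|\nabla f|$ and $|\nabla^2f|$ are at most $\sup|\nabla h|$. For (a) we may take $h$ smooth by mollification. Then we put $g=\partial_nf$ in (\ref{ibp}) and sum over $n$.

For (b), fix a smooth function $\psi$ with values in $[0,1]$, equal to $1$ on $[0,\frac18]$ and to $0$ on $[\frac14,\infty)$. Put $\chi=\psi(|\Theta|^2)$, so that $1-\chi\le C\min(|\Theta|,|\Theta|^2)$. On the support of $\chi$ the matrix $J=(I+\Theta)^{-1}$ exists, has operator norm at most $2$, and satisfies $|J-I|\le2|\Theta|$. There we have $\partial_ng(X)=\sum_lJ_{nl}D_l[g(X)]$. Integration by parts therefore gives
\[
\Av{\chi\,\A f(X)}=-\Av{\Xi\cdot\nabla f(X)},\qquad\Xi_n=\chi X_n+\sum_l\dv(\chi J_{nl}D_l).
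\]
Using (\ref{RTheta}), $I-J=J\Theta$ and $D_lJ=-J(D_l\Theta)J$, we obtain on the support of $\chi$
\[
\Xi=J(\chi\zeta+w),\qquad w_n=D_n\chi-\chi\sum_{m,l}(D_l\Theta_{nm})(J-I)_{ml},
\]
while $\Xi=0$ elsewhere. By the Cauchy--Schwarz inequality $|w|\le C|\Theta||D\Theta|$. Hence $|\Xi-\zeta|\le C|\Theta|(|\zeta|+|D\Theta|)$ everywhere. Finally $|\A f|\le2$, so $|\Av{(1-\chi)\A f(X)}|\le C\Av{|\Theta|^2}$.
\end{proof}

We now state the main results. Let $\He(x)=x^3-3x$.

\begin{theorem}\label{main}
There are absolute constants $c,C,\ve_0,N_0>0$ such that the following holds for the UME with $N\ge N_0$ and $k\ge3$.
\begin{itemize}
\item[(i)] If $k^3\le\ve_0N$, then $c\,k^{7/2}/N\le\dW(F,Z)\le C\,k^{7/2}/N$.
\item[(ii)] For every $k$, we have $c\min(1,k^3/N)\le\dTV(F,Z)\le C\min(1,k^3/N)$.
\item[(iii)] If $k\to\infty$ and $k^3/N\to0$, then
\[
\dTV(F,Z)=(c_*+o(1))\frac{k^3}{N},\qquad c_*=\frac{\Av{|\He(g_1)+\He(g_2)|}}{48\sqrt2},
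\]
where $g_1,g_2$ are independent standard Gaussians.
\item[(iv)] If $N\to\infty$ and $k^3/N\to\infty$, then $\dTV(F,Z)\to1$.
\end{itemize}
\end{theorem}

Behind this lies an expansion of the law of $X$. Put $\sigma_k^2=\sum_{n=3}^kn$ and
\begin{equation}\label{Psi}
\xi_\pm(x)=\frac1{\sigma_k}\sum_{n=3}^k(\pm1)^n\sqrt n\,x_n,\qquad
\Psi=\frac{\sigma_k^3}{12q}\big(\He(\xi_+)+\He(\xi_-)\big).
\end{equation}

\begin{theorem}\label{edgeworth}
If $k\ge3$ and $\ve=k^3/N\le\ve_0$, then for every measurable $h$ with $|h|\le1$,
\[
\big|\Av{h(X)}-\Av{h(G)(1+\Psi(G))}\big|\le C\ve\left(\sqrt\ve+\sqrt{\frac{\log k}{k}}\right).
\]
\end{theorem}

\begin{proof}[Proof of Theorems \ref{main} and \ref{edgeworth}]
In Sections \ref{drift} and \ref{diffusion} we show that $|R|$, $|\Theta|$ and $|D\Theta|$ are $\Os(\ve)$. Lemma~\ref{stein}(a) then gives $\dW(X,G)\le C\ve$. The linear map taking $X$ to $F$ and $G$ to $Z$ has norm $\sqrt k/2$, which proves the upper bound in (i). The upper bound in (ii) and Theorem~\ref{edgeworth} are proved in Section~\ref{remainder}.

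In the regime of (iii), Theorem~\ref{edgeworth} gives $\dTV(F,Z)=\frac12\Av{|\Psi(G)|}+o(\ve)$. The variables $\xi_\pm(G)$ are jointly Gaussian, with unit variances and correlation
\[
\varrho=\sigma_k^{-2}\sum_{n=3}^k(-1)^nn=O(1/k).
\]
Since $\sigma_k^3\sim k^3/(2\sqrt2)$, this proves (iii). The lower bounds are proved in Section~\ref{lower}, and (iv) in Section~\ref{beyond}.
\end{proof}

\subsection{Drift term}\label{drift}

Write $\partial_{\mu\nu}=\partial/\partial\phi_{\mu\nu}$, and let $E_{\mu\nu}$ be the matrix units. Then
\begin{equation}\label{dH}
\partial_{\mu\nu}H=\rmi q^{-1/2}(M_{\mu\nu}E_{\mu\nu}-M_{\nu\mu}E_{\nu\mu}),\qquad LH=-H.
\end{equation}
Consequently
\[
\sum_{\mu<\nu}\Tr[U_i(\partial_{\mu\nu}H)U_j(\partial_{\mu\nu}H)]
=\frac1q\sum_{\mu\ne\nu}\big(U_i(\mu,\mu)U_j(\nu,\nu)-M_{\mu\nu}^2U_i(\nu,\mu)U_j(\nu,\mu)\big)
=\frac{u_iu_j-S_{ij}}q.
\]
By (\ref{deriv}) and (\ref{prod}),
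\[
n^{-1}LP_n=-(u_n+u_{n-2})+\frac1q\sum_{i+j=n-2}(u_iu_j-S_{ij}).
\]
For $n\ge3$, the terms of the sum with $i=0$ and with $j=0$ each equal $(q+1)u_{n-2}$. Separating them gives
\begin{equation}\label{driftid}
n^{-1}LP_n=-(u_n-u_{n-2})+\frac{r_n}{q},\qquad r_n=2u_{n-2}+\sum_{\substack{i+j=n-2\\ i,j\ge1}}(u_iu_j-S_{ij}).
\end{equation}
The left hand side has mean zero, so $R_n=r_n^\circ/(q\sqrt n)$. Lemma~\ref{moments} applies to every term of $r_n$ except $S_{11}=N(N-1)/q$, which is not random and occurs only for $n=4$. Hence $r_n^\circ=\Os(n^3)$, and
\begin{equation}\label{Rbound}
|R|=\Os(\ve).
\end{equation}
Averaging (\ref{driftid}) also gives $|\Av{u_n-u_{n-2}}|\le C(n^3/N+\delta_{n4})$ for $3\le n\le4k$ and small $\ve$. Summing over $n$,
\begin{equation}\label{means}
|\Av{u_j}|\le C(1+k\ve)\qquad(1\le j\le4k).
\end{equation}

\subsection{Diffusion term}\label{diffusion}

From (\ref{deriv}) and (\ref{dH}) we have
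\[
n^{-1}\partial_{\mu\nu}P_n=\rmi q^{-1/2}\big(M_{\mu\nu}U_{n-1}(\nu,\mu)-M_{\nu\mu}U_{n-1}(\mu,\nu)\big).
\]
Multiplying by $\partial_{\mu\nu}H$ and summing over $\mu<\nu$ gives
\begin{equation}\label{VH}
V_nH=q^{-1}(U_{n-1}-K_{n-1}).
\end{equation}
Thus $V_nP_m=m\Tr[U_{m-1}V_nH]=m(\delta_{nm}+\CE_{nm})$, where by (\ref{prod})
\begin{equation}\label{Eid}
q\,\CE_{nm}=2\delta_{nm}+\sum_{j\in I(n-1,m-1),\ j\ge1}u_j\;-\;S_{n-1,m-1}.
\end{equation}
The sum has at most $\min(n,m)$ terms, each $\Os(n+m)$. Hence $\CE_{nm}=\Os(nm/N)$ for $3\le n,m\le2k$. Since $\Theta_{nm}=\sqrt{m/n}\,\CE_{nm}=\Os(k^2/N)$, we conclude that
\begin{equation}\label{Thetabound}
|\Theta|=\Os(\ve).
\end{equation}

We record two consequences. Let $\alpha$ be a deterministic unit vector, $Y=\alpha\cdot X$, and $p$ an even integer. Take $g(X)=Y^{p-1}$ in (\ref{ibp}) and sum against $\alpha_n$. With (\ref{Rbound}), (\ref{Thetabound}) and H\"older's inequality, the norm $y=\Av{Y^p}^{1/p}$ satisfies $y^p\le C_p(y^{p-2}+y^{p-1})$, and so is bounded. Next take $g$ linear in (\ref{ibp}). For all deterministic $\alpha,\alpha'$ we obtain
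\begin{equation}\label{linear}
\alpha\cdot X=\Os(|\alpha|),\qquad\Av{(\alpha\cdot X)(\alpha'\cdot X)}=\alpha\cdot\alpha'+\Os(\ve|\alpha||\alpha'|).
\end{equation}

It remains to differentiate $\Theta$. Let $3\le n,m,l\le k$. Inserting (\ref{ulin}) and (\ref{means}) into (\ref{Eid}) gives
\begin{equation}\label{Elin}
q\,\CE_{nm}=\sum_{j=3}^{2k}c_{nm}(j)P_j+\beta_{nm}-S_{n-1,m-1},\qquad|\beta_{nm}|\le Cn(1+k\ve),
\end{equation}
with $\beta_{nm}$ deterministic. Here $c_{nm}(j)$ counts the elements of $I(n-1,m-1)$ which are at least $j$ and have the parity of $j$. It vanishes if $n+m+j$ is odd, and otherwise
\begin{equation}\label{cdef}
c_{nm}(j)=\min\big\{n,\ m,\ \tfrac12(n+m-j)_+\big\}.
\end{equation}

We claim that $V_lS_{ab}=\Os(k)$ for $2\le a,b\le k$. By (\ref{Sdef}),
\[
V_lS_{ab}=\Tr[(V_lU_a)K_b]+\Tr[(V_lU_b)K_a]+2\sum_{\mu\ne\nu}M_{\mu\nu}(V_lM_{\mu\nu})U_a(\nu,\mu)U_b(\nu,\mu).
\]
By (\ref{VH}) and Lemma~\ref{moments}(a) we have $V_lM_{\mu\nu}=\Os(N^{-1})$, so the last sum is $\Os(1)$. The first trace equals
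\[
\frac1q\sum_{i+j=a-1}\Big(\Tr[U_iU_{l-1}U_jK_b]-\Tr[U_iK_{l-1}U_jK_b]\Big).
\]
By (\ref{prod}), $U_iU_{l-1}U_j$ is a sum of at most $k^2$ matrices $U_t$ with $t\le2k$. Lemma~\ref{moments}(c) therefore bounds the first term in the brackets by $\Os(k^3)=\Os(N)$. The second has modulus at most $|U_iK_{l-1}||U_jK_b|$, which is $\Os(N)$ by Lemma~\ref{moments}(d). There are $a\le k$ pairs $(i,j)$, and the trace with $a$ and $b$ exchanged is treated in the same way. This proves the claim.

Now apply $V_l$ to (\ref{Elin}). Since $\sum_jc_{nm}(j)\,j\,\CE_{lj}=\Os(nl\ve)$, we get
\begin{equation}\label{VE}
q\,V_l\CE_{nm}=l\,c_{nm}(l)+\Os(nl\ve+k).
\end{equation}
As $c_{nm}(l)\le n$, it follows that $D_l\Theta_{nm}=\sqrt{m/(nl)}\,V_l\CE_{nm}=\Os(k^{3/2}/N)$. The tensor has fewer than $k^3$ elements, so
\begin{equation}\label{DThetabound}
|D\Theta|=\Os(\ve).
\end{equation}

\subsection{Remainder term}\label{remainder}

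We show that $\zeta$ is close to a quadratic polynomial in $\hat X=(X_3,\dots,X_{2k})$. Let $\hat G$ be a standard Gaussian vector of the same length which extends $G$. The estimates (\ref{linear}) hold for $\hat X$, on replacing $k$ by $2k$, and of course for $\hat G$. By (\ref{zeta}),
\[
q\sqrt n\,\zeta_n=r_n^\circ+\sum_{m=3}^kq\,\CE_{nm}P_m-\sum_{m=3}^kq\,V_m\CE_{nm}.
\]
Below, $m$ runs over $3,\dots,k$ and $l$ over $3,\dots,2k$.

In $r_n^\circ$ write $u_i=u_i^\circ+\Av{u_i}$. Using (\ref{ulin}), (\ref{means}), (\ref{linear}) and Lemma~\ref{moments}, we find
\begin{align*}
r_n^\circ&=\sum_{i+j=n-2}(u_i^\circ u_j^\circ-\alpha_i\cdot\alpha_j)+\Os(nk+nk^2\ve)\\
&=\sum_{m,l}b_n(m,l)(P_mP_l-m\delta_{ml})+\Os(nk+nk^2\ve).
\end{align*}
Here $b_n(m,l)=\frac12(n-m-l)_+$ if $n+m+l$ is even, and $b_n(m,l)=0$ otherwise.

For the second term we use (\ref{Elin}). By (\ref{linear}) we have $\sum_m\beta_{nm}P_m=\Os(nk+nk^2\ve)$, while $S_{n-1,m-1}P_m=\Os(k^{3/2})$. For the third term we use (\ref{VE}). The results are
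\begin{align*}
\sum_mq\,\CE_{nm}P_m&=\sum_{m,l}c_{nm}(l)P_mP_l+\Os(nk^2\ve+k^{5/2}),\\
\sum_mq\,V_m\CE_{nm}&=\sum_mm\,c_{nm}(m)+\Os(nk^2\ve+k^2).
\end{align*}
Define
\[
Q_n(x)=\frac1{q\sqrt n}\sum_{m,l}\big(b_n(m,l)+c_{nm}(l)\big)\sqrt{ml}\,(x_mx_l-\delta_{ml}),\qquad3\le n\le k.
\]
We have shown that $q\sqrt n\,(\zeta_n-Q_n(\hat X))=\Os(nk^2\ve+k^{5/2})$. Summing the squares over $n$ gives
\begin{equation}\label{zetaQ}
|\zeta-Q(\hat X)|=\Os\Big(\ve^2+\ve\sqrt{k^{-1}\log k}\Big).
\end{equation}

We next bound $Q$ itself. The part of $q\sqrt n\,Q_n(\hat X)$ containing $b_n$ is $\Os(n^3)$, by its expression in terms of the $u_i^\circ$. Also $\sum_mm\,c_{nm}(m)\le nk^2$. What is left is
\[
\sum_{m,l}c_{nm}(l)P_mP_l=\sum_{j\le2k}u_j^\circ\sum_{m:\ j\in I(n-1,m-1)}P_m.
\]
The inner sum involves only $m$ with $|m-j|\le n$, so it is $\Os(\sqrt{nk})$ by (\ref{linear}). Altogether $q\sqrt n\,Q_n(\hat X)=\Os(\sqrt n\,k^{5/2})$. This argument used only the first bound in (\ref{linear}), and so applies equally to $\hat G$. Therefore
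\begin{equation}\label{Qbound}
|Q(\hat X)|=\Os(\ve),\qquad|Q(\hat G)|=\Os(\ve),\qquad|\zeta|=\Os(\ve).
\end{equation}

Let $h$ be as in Lemma~\ref{stein}(b). Such functions suffice to compute the total variation norm of a finite signed measure. By (\ref{Thetabound}), (\ref{DThetabound}) and (\ref{Qbound}), for small $\ve$,
\begin{equation}\label{firstorder}
\Av{h(X)}-\Av{h(G)}=-\Av{\zeta\cdot\nabla f(X)}+O(\ve^2).
\end{equation}
The right hand side is $O(\ve)$. Since $\dTV\le1$ always, this proves the upper bound in Theorem~\ref{main}(ii) for all $k$.

Applying that bound with $2k$ in place of $k$, we may couple $\hat X$ and $\hat G$ so that they differ with probability at most $C\ve$. By (\ref{zetaQ}), (\ref{Qbound}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{swap}
\Av{\zeta\cdot\nabla f(X)}=\big\langle Q(\hat G)\cdot\nabla f(G)\big\rangle+O\Big(\ve^{3/2}+\ve\sqrt{k^{-1}\log k}\Big).
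\end{equation}
The terms of $Q$ with $l>k$ average to zero in this expression. The others may be symmetrised in $m$ and $l$, and for even $n+m+l$ we have the identity
\[
2b_n(m,l)+c_{nm}(l)+c_{nl}(m)=n.
\]
To check it from (\ref{cdef}), assume $m\ge l$. If $n\ge m+l$, the three terms are $n-m-l$, $m$ and $l$. If $m\ge n+l$, they are $0$, $n$ and $0$. In the remaining case they are $0$, $\frac12(n+m-l)$ and $\frac12(n+l-m)$.

So in (\ref{swap}) we may replace $Q_n(x)$ by
\[
\frac{\sqrt n}{4q}\sum_{m,l=3}^k\big(1+(-1)^{n+m+l}\big)\sqrt{ml}\,(x_mx_l-\delta_{ml})=\partial_n\Psi(x).
\]
Since $\Av{\Psi(G)}=0$, Gaussian integration by parts gives
\[
-\Av{\nabla\Psi(G)\cdot\nabla f(G)}=\Av{\Psi(G)\,\A f(G)}=\Av{\Psi(G)h(G)}.
\]
Together with (\ref{firstorder}) and (\ref{swap}), this proves Theorem~\ref{edgeworth}.

\subsection{Lower bounds}\label{lower}

For large $k$ we use the test function $h=\sin\xi_+$. It has $\Av{h(G)}=0$, and three integrations by parts give
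\[
\Av{\Psi(G)h(G)}=-\frac{\sigma_k^3}{12q}\,\rme^{-1/2}(1+\varrho^3).
\]
Choose an absolute constant $k_1$ large enough, and decrease $\ve_0$ if necessary. Theorem~\ref{edgeworth} then gives $|\Av{h(X)}|\ge c\ve$ for $k\ge k_1$ and $\ve\le\ve_0$. Now $\xi_+(X)=2\sigma_k^{-1}\sum_nF_n$, so as a function of $F$ our test function has Lipschitz constant at most $Ck^{-1/2}$. Hence $\dTV(F,Z)\ge c\ve$ and $\dW(F,Z)\ge c\sqrt k\,\ve$ in this range.

For $3\le k<k_1$ it suffices, by monotonicity, to bound both distances below by $c/N$ when $k=3$. Here $P_3=\Tr H^3$, and counting triangles gives $\Av{X_3^2}=N(N-1)/q^2\ge1+3/N$. By (\ref{driftid}) we have $R_3=0$, so (\ref{ibp}) reads
\[
\Av{X_3g(X_3)-g'(X_3)}=\Av{\Theta_{33}\,g'(X_3)}.
\]
The choice $g(x)=x$ shows that $\Av{\Theta_{33}}\ge3/N$. Now let $g$ be smooth and compactly supported, with $|g'|\le1$ and $g'=1$ on $[-A,A]$. By (\ref{Thetabound}) and Chebyshev's inequality, the right hand side is at least
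\[
\frac3N-2\Av{\Theta_{33}^2}^{1/2}\,\mathbb P(|X_3|>A)^{1/2}\ge\frac{3-C/A}{N}\ge\frac2N
\]
for a large absolute constant $A$. The fixed function $xg(x)-g'(x)$ is bounded and Lipschitz, and has Gaussian mean zero. This gives the required bounds.

Finally, if $\ve>\ve_0$, we use monotonicity to reduce $k$ to $\lfloor(\ve_0N)^{1/3}\rfloor$, which is at least $3$ for $N\ge N_0$. This gives $\dTV(F,Z)\ge c$ and completes the proof of (i) and (ii). It also gives $\dW(F,Z)\ge cN^{1/6}$ in this range, so that $\dW(F,Z)\to0$ exactly when $k=o(N^{2/7})$.

\subsection{Beyond the threshold}\label{beyond}

For part (iv) we use Soshnikov's edge universality theorem \cite{Sos}, in the form given in \cite[Theorem I.1.3]{FS}. It concerns Hermitian matrices whose elements on and above the diagonal are independent, symmetrically distributed and uniformly sub-Gaussian, with $\langle M_{\mu\nu}^2\rangle=0$ and $\langle|M_{\mu\nu}|^2\rangle=1$ for $\mu<\nu$. The UME satisfies these conditions. The theorem states that $N^{1/6}\lambda_{\max}(\CM)-2N^{2/3}$ converges in law to the Tracy--Widom distribution $TW_2$. We need only the fact that this distribution gives positive mass to every half-line $(x,\infty)$.

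Let $m=\lfloor(\ve_0N)^{1/3}\rfloor$, and for a fixed integer $t\ge1$ put
\[
Y_t=m^{-4}\Tr\big[U_{tm-1}^4\big]\ge0.
\]
We show that for large $t$ this variable is usually far below its mean. By (\ref{prod}), $U_{n-1}^4$ equals $nI$ plus at most $n^3$ terms $U_j$ with $1\le j\le4n$. This has two consequences. First, $\Av{Y_1}\le N/m^3+C$ by Lemma~\ref{moments}(b), so $\Av{Y_1}$ is bounded. Second, $4tm\le k$ for large $N$, and then (\ref{ulin}) gives
\begin{equation}\label{Ylin}
Y_t^\circ=\alpha\cdot X\quad\text{with $\alpha$ deterministic and }|\alpha|\le4t^4.
\end{equation}
For $n\ge2$ and $\theta\ge0$, keeping only the terms with $j\le(n-1)/4$ shows that
\begin{equation}\label{growth}
U_{n-1}(\cosh\theta)=\sum_{j=0}^{n-1}\rme^{(n-1-2j)\theta}\ge\frac n4\,\rme^{n\theta/4}.
\end{equation}

Fix $\delta>0$, and choose $A\ge1$ such that $\mathbb P(Y_1>A)\le\delta$ for all large $N$. On the event $Y_1\le A$, (\ref{growth}) shows that every eigenvalue $\pm\cosh\theta$ of $\W$ outside $[-1,1]$ has $\rme^{m\theta}\le256A$. Hence $|U_{t-1}(T_m(x))|\le t(256A)^t$ at every eigenvalue $x$. Since $U_{tm-1}(x)=U_{m-1}(x)\,U_{t-1}(T_m(x))$, we obtain
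\begin{equation}\label{typical}
\mathbb P\big(Y_t\le At^4(256A)^{4t}\big)\ge1-\delta.
\end{equation}

Next choose $\gamma$ with $\rme^\gamma>(256A)^4$. We have
\[
N^{1/6}\cdot2\sqrt q\,\cosh(\gamma/m)-2N^{2/3}\to\gamma^2\ve_0^{-2/3}.
\]
By edge universality there is therefore $\delta'>0$ such that, for large $N$, the matrix $\W$ has an eigenvalue above $\cosh(\gamma/m)$ with probability at least $\delta'$. By (\ref{growth}) this gives $\Av{Y_t}\ge\delta'\rme^{\gamma t}/256$.

As $\delta'$ does not depend on $t$, we can fix $t$ so large that
\[
\delta'\rme^{\gamma t}/256>At^4(256A)^{4t}+4t^4\delta^{-1/2}.
\]
By (\ref{Ylin}) and (\ref{typical}), for large $N$ the event $\alpha\cdot X<-4t^4\delta^{-1/2}$ has probability at least $1-\delta$. By Chebyshev's inequality, the same event for $G$ has probability at most $\delta$. Thus $\liminf\dTV(F,Z)\ge1-2\delta$, which proves (iv).

\section{Conclusions}

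We have determined how fast, and up to which degree, the Chebyshev traces of the UME become jointly Gaussian. For fixed $k$ the rate is exactly $1/N$, in both the Wasserstein and the total variation distance. In total variation the approximation holds precisely for $k=o(N^{1/3})$.

The obstruction comes from the spectral edges. For $1\ll k\ll N^{1/3}$, the leading correction (\ref{Psi}) depends only on the two statistics $\sum_n(\pm1)^nF_n$, whose test functions peak within a distance of order $k^{-2}$ of $\pm1$. At $k\sim N^{1/3}$ this distance reaches the spacing $N^{-2/3}$ of the extreme eigenvalues. A correction of this two-term form is what the planar three-point function of the one-matrix model \cite{AJM} would suggest.

We have not identified the limit of $\dTV(F,Z)$ when $k^3/N$ tends to a positive constant, nor the leading constant for $\dW$. The identities (\ref{UB}) and (\ref{VH}) rely on $|M_{\mu\nu}|=1$, so other Wigner ensembles would require further arguments.

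\end{document}
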